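# Critical fluctuations and resonance at the onset of oscillations in weakly coupled neural networks of large fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear theory predicts that the fluctuations, relaxation time and resonant response of a neural network diverge at the onset of collective oscillations. We determine what replaces these divergences for $N$ stochastic excitatory and inhibitory neurons on a frozen sparse directed graph. The graph is a bounded-degree expander with a Galton–Watson local limit, such as an Erdős–Rényi graph with its highest degrees pruned. The connectivity $c$ is large but fixed, and synaptic efficacies are of order $1/c$. The rate equation is assumed to have a supercritical Hopf point with a globally attracting steady state. We prove that, in a window of width $N^{-1/2}$ around a sample-dependent critical point, the stationary activity oscillates with amplitude of order $N^{-1/4}$. On the time scale $N^{1/2}$, its complex amplitude converges to a stochastic Stuart–Landau equation with explicit coefficients. A resonant stimulus of strength $N^{-3/4}$ enters as a constant force. The noise intensity is given by the spectrum of a single neuron and the statistics of outgoing connections.

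## Introduction

Brain rhythms are collective oscillations of neurons that individually fire irregularly [1]. Goltsev, Lopes, Lee and Mendes [2] described the onset of such oscillations as a non-equilibrium phase transition in a sparse network of stochastic neurons [3]. By linearizing the rate equation and adding a white random force, they found that the relaxation time, the resonant response and the fluctuations diverge at the transition. They noted that this approximation fails near the critical point, and left open the calculation of the correlation function there.

Noisy amplitude equations have been derived formally for sparse integrate-and-fire networks [4] and globally coupled oscillators [5]. Rigorous critical dynamics is known for mean-field systems [6]. The closest result is that of Dai Pra and Tovazzi [7], who obtained the radial limit at a Hopf point for two Curie–Weiss models with a two-dimensional Markovian order parameter. Long-time stability and Gaussian fluctuations have been proved on graphs of diverging degree [8]. At bounded degree, Prodromidis and Sly [9] found the law of the critical magnetization of the equilibrium Ising model.

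These methods do not apply to a sparse neural network. Its activity is not Markovian, its dynamics is neither reversible nor monotone, and its stationary law is unknown. Moreover, the derivation of the rate equation [10] uses the tree structure of the graph. That structure is lost after a time of order $\log N$, whereas critical fluctuations develop in a time of order $\sqrt N$.

Here we derive the critical scaling limit from the microscopic dynamics, for weak synapses and large fixed connectivity. We first clamp the population-averaged input, as in the feedback approach to Hopf bifurcation [11]. We prove that derivatives of observables, up to fourth order, then decay exponentially and uniformly in $N$. This estimate is in the spirit of Bakry–Émery gradient bounds [12], and its proof uses random tilts of product measures, as stochastic localization does [13]. Restoring the feedback gives a normal form for the finite network itself, with all its loops. The tree is used only on bounded time intervals.

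## Cortical circuit model

### Network and rate equation

Each neuron $k$ has a type $a\in\{e,i\}$ and a state $x_k\in\{0,1\}$. The fractions of the two types converge to $g_e,g_i>0$. The efficacy $J_k\in\mathbb R$ and the rate $\mu_k>0$ depend only on the type. Let $G_{kj}=1$ if $j$ projects to $k$, and $G_{kj}=0$ otherwise. Neuron $k$ is updated at rate $\mu_k$. It then becomes active with probability

$$f\Big(n+\frac1c\sum_jG_{kj}J_jx_j\Big),\tag{1}$$

and inactive otherwise. Here $f:\mathbb R\to(0,1)$ is smooth. A threshold neuron with Gaussian noise has $f$ equal to the normal distribution function, and $n$ is then the mean noise minus the threshold. A stimulus activates excitatory neurons at an additional rate $u(t)\ge0$. We write $X_t$ for the state and $\rho_a$ for the active fraction of population $a$.

We fix a sequence of graphs with the following properties.

* **(G1)** All in-degrees and out-degrees are at most $2c$.
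* **(G2)** $\|G-(c/N)\mathbf 1\mathbf 1^{T}\|\le C_0\sqrt c$ in operator norm.
* **(G3)** The typed graphs converge locally to the Galton–Watson tree of a directed configuration model. The type, in-degree $d_{\rm in}$ and out-degree $d_{\rm out}$ of its root are independent.

For example, take the directed Erdős–Rényi graph with edge probability $c/N$. Delete the incoming edges of each neuron that has more than $2c$ of them, and simultaneously do the same for outgoing edges. Then (G1)–(G3) hold almost surely for large $N$, with an absolute constant $C_0$. Local convergence is standard. For (G2), apply [14, Theorem 2.1] to the bipartite graph of inputs and outputs. That theorem concerns a graph on $m$ vertices with independent edges of probability at most $d/m$. With probability at least $1-m^{-2}$, deleting edges at any $10m/d$ or fewer vertices gives an adjacency matrix within $C(\sqrt d+\sqrt{d'})$ of the original expectation, where $d'$ is the new maximal degree.

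The rate equation is

$$\dot\rho_a=\mu_a\big(\Psi(\rho;n)-\rho_a\big)+\delta_{ae}u(1-\rho_e),\qquad \Psi(\rho;n)=\mathbb E f\Big(n+\frac1c\sum_{j=1}^{d_{\rm in}}J_{a_j}x_j\Big).\tag{2}$$

The inputs are independent, $a_j$ has law $(g_e,g_i)$, and $x_j$ is Bernoulli with mean $\rho_{a_j}$. We put $y(\rho)=\sum_ag_aJ_a\rho_a$.

### The critical point

Let $\rho^*=(\varrho,\varrho)$ be a steady state at $n=n_c$, $u=0$. Suppose that its Jacobian $A$ has eigenvalues $\pm\mathrm i\omega$ with $\omega>0$. Let $q$ and $q^\dagger$ be right and left eigenvectors for $\mathrm i\omega$, normalized by $y(q)=1$ and $q^\dagger\cdot q=1$. Let $\Lambda'$ be the derivative of this eigenvalue in $n$ along the branch of steady states. In a polynomial coordinate $z=q^\dagger\cdot(\rho-\rho^*)+O(|\rho-\rho^*|^2)$, Eq. (2) has the normal form

$$\dot z=\mathrm i\omega z-\beta|z|^2z+\chi u+O(|z|^4+u|z|),\qquad \chi=q_e^\dagger(1-\varrho).\tag{3}$$

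We assume:

* **(H)** $\operatorname{Re}\Lambda'\ne0$, $\operatorname{Re}\beta>0$, and $\rho^*$ attracts all of $[0,1]^2$ at $n=n_c$, $u=0$.

Condition (H) holds in balanced networks. Let $f$ be the normal distribution function, $\mu_e=1$, $\mu_i=\alpha<1$ and $g_eJ_e=-g_iJ_i=J$, with

$$f'(1)<\frac{1+\alpha}{J(1-\alpha)}<f'(0).$$

By (G2), $\mathbb E(d_{\rm in}-c)^2\le C_0^2c$. Hence $\Psi\to f(n+y(\rho))$ with all derivatives as $c\to\infty$. In this limit,

$$\ddot y+[1+\alpha-J(1-\alpha)f'(n+y)]\dot y+\alpha y=0 .$$

There are two transversal Hopf points, both with $0<|n_c|<1$. At either one, write the equation as $\dot y=w-F(y)$, $\dot w=-\alpha y$, with $F(0)=F'(0)=0$. Then $F'''(0)>0$, which gives $\operatorname{Re}\beta>0$. Also $F(y)>F(-y)$ for $y>0$, because $e^{-y^2/2}\cosh(n_cy)<1$.

This excludes cycles, as in [15]. On the two halves of a cycle, $s=y^2/2$ would solve $\alpha\,ds/dw=F(\pm\sqrt{2s})-w$ with the same two endpoints, contradicting strict comparison. The Poincaré–Bendixson theorem now gives (H) in the limit. A nondegenerate supercritical Hopf point persists under smooth perturbation with a uniform basin. By compactness, (H) therefore holds at two critical points for all large $c$.

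### The scaling limit

To define the noise intensity, give each input in (2) a pair of states $(x_j,x_j')$ with means $\varrho$ and $\mathbb Ex_jx_j'=Q_{a_j}$. Let $\Psi_2(Q_e,Q_i)$ be the expected product of the two resulting values of $f$ at $n=n_c$. Its Lipschitz constant is $O(1/c)$. For large $c$, the equations

$$Q_a(\tau)=\varrho e^{-\mu_a\tau}+\mu_a^2\int_0^\tau\!dt\int_{-\infty}^0\!ds\,e^{-\mu_a(\tau-t-s)}\Psi_2\big(Q(t-s)\big)\tag{4}$$

and $Q_\infty=\Psi_2(Q_\infty,Q_\infty)$ thus have unique solutions. Equation (4) is the single-neuron autocorrelation equation familiar from [16]. Set

$$\sigma^2=\frac{\mathbb E\,d_{\rm out}(d_{\rm out}-1)}{(\mathbb E\,d_{\rm out})^2}\sum_a\frac{2|q_a^\dagger|^2(\mu_a^2+\omega^2)}{g_a}\int_0^\infty\big(Q_a(\tau)-Q_\infty\big)\cos\omega\tau\,d\tau .\tag{5}$$

**Theorem.** *Fix $f,J_a,\mu_a,g_a,C_0$ and $n_0$. There is $c_0$ such that the following holds for every fixed $c\ge c_0$, every graph sequence satisfying (G1)–(G3), and every $n_c\in[-n_0,n_0]$ satisfying (H).*

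*We have $\sigma^2>0$, and there are graph-dependent numbers $n_N\to n_c$ and $\omega_N\to\omega$ with the following property. For $\lambda,\delta\in\mathbb R$ and $h\ge0$, put*

$$n=n_N+\lambda N^{-1/2},\qquad u=hN^{-3/4}(1+\cos\Theta),\qquad \dot\Theta=\omega_N+\delta N^{-1/2}.$$

*Let $(X,\Theta)$ be stationary, with $\Theta$ uniform modulo $2\pi$. Then, in every $L^p$ with $p<\infty$,*

$$\rho_a(X_t)-\mathbb E\rho_a=2N^{-1/4}\operatorname{Re}\big[q_ae^{\mathrm i\Theta(t)}Z_N(t/\sqrt N)\big]+o(N^{-1/4}).\tag{6}$$

*The processes $Z_N$ are stationary and bounded in every such $L^p$. They converge in law, in the Skorokhod topology, to the stationary solution of*

$$dZ=\Big[(\lambda\Lambda'-\mathrm i\delta)Z-\beta|Z|^2Z+\frac{h\chi}2\Big]ds+\sigma\,dW,\tag{7}$$

*where $W$ is a complex Brownian motion with $\mathbb E|W(s)|^2=s$.*

The next four sections give the proof.

## Relaxation at clamped mean input

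Let $y(x)=N^{-1}\sum_jJ_jx_j$, $\tilde J_{kj}=J_j(G_{kj}/c-1/N)$ and $b_{kj}=|\tilde J_{kj}|$. For vectors, write $|w|_p=(N^{-1}\sum_j|w_j|^p)^{1/p}$. The matrix $b$ has entries $O(1/c)$ and bounded row and column sums. By (G2) and Riesz–Thorin interpolation,

$$\sup_{4/3\le p\le12}\|\tilde J\|_{p\to p}\longrightarrow0\qquad(c\to\infty),\tag{8}$$

uniformly in $N$.

Write $\partial_jg=g|_{x_j=1}-g|_{x_j=0}$. The *clamped network* has generator

$$L_\theta g=\sum_k\mu_k(F_k-x_k)\partial_kg,\qquad F_k(x)=f\big((\tilde Jx)_k+\theta\big).$$

The parameter $\theta$ may depend on time. It ranges over a fixed compact interval containing all values used below. Denote the evolution operators by $P_{s,t}$. The flip rates $r_k=\mu_k|F_k-x_k|$ are bounded above and away from zero. The true network has generator

$$L=L_{n+y(x)}+uS,\qquad Sg=\sum_{k\text{ excitatory}}(1-x_k)\partial_kg .$$

We also set $D_r=\partial_\theta^rL_\theta/r!$ and $\Gamma(g,g')=\sum_kr_k\partial_kg\,\partial_kg'$.

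Let $p_1=2$ and $p_2=p_3=p_4=12$. For nonempty $B\subset\{1,2,3,4\}$, put $1/p_B=\sum_{j\in B}1/p_j$. Let $\nabla^sg$ be the tensor of $s$-th discrete derivatives. For $l\le4$, let $[g]_l$ be the least constant such that

$$\big|\nabla^sg(x)[w_1,\dots,w_s]\big|\le[g]_l\prod_{r=1}^s|w_r|_{p_{B_r}}$$

for all $x$, all complex vectors $w_r$, and all disjoint nonempty $B_1,\dots,B_s\subset\{1,\dots,l\}$, $s\ge1$. Directly from the definition, $[\rho_a]_4\le C$ and

$$\operatorname{osc}g\le[g]_1,\qquad \sum_j|\partial_jg|^2\le\frac{[g]_1^2}N,\qquad |D_rg|+|Sg|\le C_r[g]_1,\qquad [Sg]_1\le C[g]_2.\tag{9}$$

**Proposition 1.** *Let $\kappa=\min_a\mu_a/4$. For large $c$, uniformly in $N$ and in the path $\theta(\cdot)$,*

$$[P_{s,t}g]_l\le Ce^{-\kappa(t-s)}[g]_l\quad(l\le4),\qquad [D_rg]_l\le C_r[g]_{l+1}\quad(l\le3).$$

*Proof.* In this proof, constants do not depend on $c$. We construct a random tangent flow that carries all the derivatives.

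*Step 1: infinitesimal states.* Work in the algebra $\mathbb C[\varepsilon_1,\dots,\varepsilon_4]/(\varepsilon_1^2,\dots,\varepsilon_4^2)$. A superscript $I$ denotes the coefficient of $\varepsilon^I=\prod_{j\in I}\varepsilon_j$. Extend every function on the cube multilinearly. Evaluate it at $m=x+v$, where $x\in\{0,1\}^N$ and the $v_j$ have no constant term. For $I\neq\emptyset$,

$$g(x+v)^I=\sum_{\{B_1,\dots,B_s\}\text{ partition of }I}\nabla^sg(x)[v^{B_1},\dots,v^{B_s}].\tag{10}$$

On the relevant compact interval, write $f(t)=\int e^{\mathrm i\xi t}\nu(\xi)d\xi$ with $\nu$ a Schwartz function. Define

$$d_{kj}=e^{\mathrm i\xi\tilde J_{kj}}-1,\qquad Y_k=e^{\mathrm i\xi\theta}\prod_j(1+m_jd_{kj}),\qquad \Delta^k_j=\frac{m_j(1-m_j)d_{kj}}{1+m_jd_{kj}} .$$

The denominator has a constant term of modulus one, and $\Delta^k_j$ has no constant term. An exponential tilt of a product measure is again a product measure. Therefore the multilinear extension of a product $F_kg$ is

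$$(F_kg)(m)=\int Y_k\,g(m+\Delta^k)\,\nu\,d\xi .\tag{11}$$

It follows that

$$(L_\theta g)(m)=\sum_k\mu_k\Big\{(F_k(m)-m_k)\partial_kg(m)+\int Y_k\big[\partial_kg(m+\Delta^k)-\partial_kg(m)\big]\nu\,d\xi\Big\}.\tag{12}$$

*Step 2: a Markov process with generator (12).* Let $\psi$ be uniform on the unit circle. For an element $w$ of the algebra, put $\zeta(w)=\psi+\sum_{s=1}^4a_s\psi^{1-s}$. The moment $\mathbb E\zeta^s$ equals $sa_s$ plus a polynomial in $a_1,\dots,a_{s-1}$. We can thus choose universal polynomials $a_s(w)$ so that $\mathbb E\zeta^s=w$ for $s=1,\dots,4$. Any product of five entries of $\Delta^k$ vanishes, so for every point $m'$,

$$\mathbb E_\psi\, g(m'+\zeta(w)\Delta^k)-g(m')=w\,[g(m'+\Delta^k)-g(m')].\tag{13}$$

Let $(x,v)$ evolve between jumps by

$$\dot v_k=\mu_k\big(F_k(m)-F_k(x)-v_k\big).$$

For each $k$ there are two kinds of jump, each of rate $r_k(x)$. At a jump, draw $\psi$, draw $\xi$ with density $|\nu|/\|\nu\|_{L^1}$, and compute from the current state

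$$w=(1-2x_k)\frac{\mu_k}{r_k}\,\|\nu\|_{L^1}\frac{\nu(\xi)}{|\nu(\xi)|}\,Y_k .$$

The first kind flips $x_k$ and adds $\zeta(w)\Delta^k$ to $v$. The second kind leaves $x$ unchanged and adds $\zeta(-w)\Delta^k$ to $v$.

The drift and the bare flips give the first term of (12). By (13), the two kinds of increment of $v$ together give the second. The equations for the $v^I$ are triangular and affine in each $v^I$, and $\xi$ has all moments. Hence all moments of $v$ are finite on bounded time intervals, and

$$(P_{0,t}g)(m_0)=\mathbb E\,g(m_t).\tag{14}$$

*Step 3: contraction.* Fix $I$ and write $p=p_I\in[4/3,12]$. With sums over partitions of $I$ into at least two blocks $B$, put

$$R=\sum\prod_B|v^B|_{p_B},\qquad R_{kj}=\sum\prod_B\Big(|v_j^B|+\sum_{j'}b_{kj'}|v_{j'}^B|\Big).$$

Hölder's inequality gives $N^{-1}\sum_{k,j}b_{kj}R_{kj}^p\le CR^p$.

For the drift, note that

$$\partial_jF_k=f'\big((\tilde Jx)_k+\theta\big)\tilde J_{kj}+O(b_{kj}^2),\qquad |\partial_{j_1}\cdots\partial_{j_s}F_k|\le C\prod_rb_{kj_r}.$$

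By (8) and (10), the vector $F(m)^I$ satisfies $|F(m)^I|_p\le o_c(1)|v^I|_p+CR$.

For the jumps, expand $Y_k$ and $\Delta^k_j$ in $v$. The entry $\Delta_j^k$ is $d_{kj}$ times a polynomial in $v_j$ with bounded coefficients and no constant term. The coefficient $Y_k^{I'}$ is bounded by the sum, over partitions of $I'$, of $\prod_B\big(|\xi|\sum_jb_{kj}|v_j^B|\big)$. Consequently

$$\big|(\zeta\Delta_j^k)^I\big|\le C(1+|\xi|)^4\,b_{kj}\big(|v_j^I|+R_{kj}\big).$$

The two kinds of jump have opposite mean increments. Their first-order contributions to $|v_j^I|^p$ therefore cancel. For an increment $t$, the Taylor remainder of $|v|^p$ is at most $C(|t|^p+\mathbf 1_{p>2}|v|^{p-2}|t|^2)$. The averaged remainders thus sum to at most

$$\frac CN\sum_{k,j}b_{kj}^{4/3}\big(|v_j^I|+R_{kj}\big)^p\le Cc^{-1/3}\big(|v^I|_p^p+R^p\big).$$

For large $c$, these bounds and Young's inequality yield

$$\frac d{dt}\,\mathbb E\,\frac1N\sum_j\frac{|v_j^I|^p}{\mu_j}\le-\frac p2\,\mathbb E|v^I|_p^p+C\,\mathbb ER^p .$$

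Start from $v=\sum_r\varepsilon^{B_r}w_r$ with $|w_r|_{p_{B_r}}=1$. Induction on $|I|$, with Hölder's inequality for $\mathbb ER^p$, gives $(\mathbb E|v_t^I|_{p_I}^{p_I})^{1/p_I}\le Ce^{-\kappa t}$. Take the coefficient of $\varepsilon^{B_1\cup\dots\cup B_s}$ in (14) and use (10). This proves the first assertion.

*Step 4: the operators $D_r$.* Let $v$ involve only $\varepsilon_1,\dots,\varepsilon_l$, with $|v^I|_{p_I}\le1$. By (11),

$$(D_rg)(m)=\int\frac{(\mathrm i\xi)^r}{r!}\sum_k\mu_kY_k\,\partial_kg(m+\Delta^k)\,\nu\,d\xi .$$

Take independent uniform phases $\psi_k$ and define

$$v_j'=v_j+\sum_k\psi_k\Delta_j^k+\varepsilon_{l+1}\,\mu_jY_j\sum_{s=0}^l\psi_j^{-s}.$$

Averaging over the phases shows that $\sum_k\mu_kY_k\partial_kg(m+\Delta^k)$ is the coefficient of $\varepsilon_{l+1}$ in $\mathbb Eg(x+v')$. The expansions in Step 3 give $|v'^I|_{p_I}\le C(1+|\xi|)^4$. Equation (10) completes the proof. ∎

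From now on $c$ is fixed, and constants are uniform in $N$. Suppose that $X$ has generator $L_{\theta(t)+\vartheta_t(x)}+uS$. Dynkin's formula for $P_{s,t}g(X_s)$ gives

$$g(X_t)=P_{0,t}g(X_0)+O\Big([g]_1\int_0^te^{-\kappa(t-s)}\big(|\vartheta_s(X_s)|+u(s)\big)ds\Big)+\mathcal M .\tag{15}$$

By (9), the martingale term $\mathcal M$ has bracket $O([g]_1^2/N)$ and jumps $O([g]_1N^{-1/2})$. The Burkholder–Rosenthal inequality gives $\|\mathcal M\|_p\le C_p[g]_1N^{-1/2}$, where $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

We also need standard facts about bounded times. Put

$$\langle g\rangle_1=N\max_j\sup|\partial_jg|,\qquad \langle g\rangle_2=\langle g\rangle_1+N\max_j\sum_k\sup|\partial_k\partial_jg|.$$

Note that $[g]_1\le\langle g\rangle_1$.

**Lemma 2.** *On a bounded time interval:*

*(a) The true and clamped evolutions are bounded in $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$. For either set of flip rates, $\langle N\Gamma(g,g')\rangle_1\le C\langle g\rangle_2\langle g'\rangle_2$.*

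*(b) Uniformly over deterministic initial states, $\|\rho(X_t)-\mathbb E\rho(X_t)\|_p=O(N^{-1/2})$.*

*(c) From independent initial states with means $\rho_a(0)$, the activity of the true network converges to the solution of (2). This also holds for continuous time-dependent $n$ and $u$.*

*(d) From such states, the mean activity of the clamped network converges to the solution of*

$$\dot\rho_a=\mu_a\big(\Psi(\rho;\theta(t)-y(\rho))-\rho_a\big),\tag{16}$$

*uniformly over paths $\theta$ with a given Lipschitz constant.*

*Proof.* Let $x^j$ be $x$ with coordinate $j$ flipped. The product rule gives

$$\partial_jL_\theta g=L_\theta\partial_jg-\mu_j\partial_jg+\sum_k\mu_k(\partial_jF_k)\,\partial_kg(x^j).$$

Apply this once or twice, then use the maximum principle, the bounded row and column sums of $b$, and Gronwall's lemma, as in [17, Ch. I]. The true network is treated identically, with $J_jG_{kj}/c$ in place of $\tilde J_{kj}$. The product rule also gives the bound on $\Gamma$. This proves (a).

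Part (b) follows because the martingale $s\mapsto\mathbb E[\rho(X_t)\mid X_s]$ has jumps $O(1/N)$ occurring at rate $O(N)$.

For (c), a neuron depends in bounded time only on a bounded neighborhood, up to an arbitrarily small probability. On the limiting tree its inputs are independent, so the means solve (2), as in [10]. The same locality makes the variance vanish.

For (d), take a solution of (16) and run the true network with $n(t)=\theta(t)-y(\rho(t))$. Apply (c) and (15). Uniformity follows from (15) and compactness of the family of paths. ∎

## Linear response function and the critical point

Let $\theta$ be constant. Write $P_t$ for the clamped semigroup, $\pi$ for its stationary law, and $g^\circ=g-\pi g$. Let $\mathcal B_l$ be the space of $\pi$-centered functions with norm $[\cdot]_l$. We parametrize the noise level by

$$n=\theta-\pi y .$$

With $\vartheta=y^\circ$, the true generator is then $L_{\theta+\vartheta}+uS$.

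Put $\ell(g)=\pi D_1g$ and define the response function $K(t)=\ell(P_ty)$. We have

$$\partial_\theta P_t=\int_0^tP_sD_1P_{t-s}\,ds,\qquad (\partial_\theta\pi)g=\int_0^\infty\ell(P_tg)\,dt,\qquad [L_\theta y]_1\le C.$$

By Proposition 1, $\pi\rho_a$ has two bounded derivatives in $\theta$, and

$$|K|+|\partial_tK|+|\partial_\theta K|+|\partial_\theta^2K|\le C(1+t)^2e^{-\kappa t}.\tag{17}$$

Since $\partial_{\rho_a}\Psi-g_aJ_a\partial_n\Psi=O(c^{-1/2})$, Eq. (16) contracts at rate at least $2\kappa$ for large $c$. By Proposition 1 and Lemma 2(d), $\pi\rho$ converges to its steady state. At $\theta_c=n_c+y(\rho^*)$ this state is $\rho^*$. The Jacobian of (16) is $A_0=A-(\mu\,\partial_n\Psi)\otimes y$, where $\mu=(\mu_e,\mu_i)$. Its stability also shows that $y(q)\ne0$, which justifies the normalization of $q$.

Now start from $\pi$ and perturb $\theta$ by $\eta w(t)$, with $w$ smooth and $w(0)=0$. By Duhamel's formula and Proposition 1, the mean of $y$ at time $t$ changes by

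$$\eta\int_0^tK(t-s)w(s)\,ds+O(\eta^2),$$

uniformly in $N$. Compare with (16), letting $N\to\infty$ and then $\eta\to0$. Together with (17), this gives $K(t)\to y(e^{tA_0}\mu\,\partial_n\Psi)$. For the Laplace transform we obtain

$$1-\hat K(s)\longrightarrow\frac{\det(s-A)}{\det(s-A_0)}$$

uniformly on $\operatorname{Re}s\ge-3\kappa/4$. On this half-plane, $\hat K(s)=O(1/|s|)$.

By Rouché's theorem, for $\theta$ near $\theta_c$ the function $1-\hat K$ has exactly two zeros in $\operatorname{Re}s\ge-\kappa/2$. They are simple, and we call them $\Lambda_N$ and $\bar\Lambda_N$, with $\operatorname{Im}\Lambda_N>0$. Also $dn/d\theta=1-\hat K(0)$ stays away from zero. As a function of $n$, $\Lambda_N$ has a bounded second derivative and converges to the eigenvalue of (2). It therefore converges in $C^1$.

**We define $n_N$ as the unique zero of $\operatorname{Re}\Lambda_N$ near $n_c$, and put $\omega_N=\operatorname{Im}\Lambda_N(n_N)$.** From now on $n=n_N+\lambda N^{-1/2}$, so that

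$$\Lambda_N=\mathrm i\omega_N+\lambda\Lambda'N^{-1/2}+o(N^{-1/2}).\tag{18}$$

The linearized generator of the true network is $\mathcal Lg=L_\theta g+\ell(g)\vartheta$, acting on centered functions. Its semigroup satisfies

$$e^{t\mathcal L}g=P_tg+\int_0^tU(s)P_{t-s}\vartheta\,ds,\qquad U(t)=\ell(P_tg)+(K*U)(t).$$

The resolvent kernel of this renewal equation has transform $\hat K+\hat K^2/(1-\hat K)$. The second term is $O(|s|^{-2})$, so its inversion contour can be moved to $\operatorname{Re}s=-\kappa/2$. The kernel is thus the sum of the two residues and a term $O(e^{-\kappa t/2})$. Substitution gives, in operator norm on each $\mathcal B_l$,

$$e^{t\mathcal L}=e^{\Lambda_Nt}\Pi_++e^{\bar\Lambda_Nt}\Pi_-+O(e^{-\kappa t/2}).\tag{19}$$

Here $\Pi_\pm$ are uniformly bounded rank-one spectral projections. Their ranges are spanned by $\phi_1$ and $\bar\phi_1$, where

$$\phi_1=\Pi_+\vartheta=-\frac1{\hat K'(\Lambda_N)}\int_0^\infty e^{-\Lambda_Nt}P_t\vartheta\,dt .\tag{20}$$

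We put $\Pi_0=1-\Pi_+-\Pi_-$ and define $q^N$ by $\Pi_+\rho_a^\circ=q_a^N\phi_1$.

## Nonlinear response and the amplitude equation

For the true network with any initial law, let $u_0=\sup u$ and

$$M_p(t)=N^{-1/2}+\sup\big\{\|g(X_t)\|_p:\ g\in\mathcal B_1,\ [g]_1\le1\big\}.$$

Equation (15) shows that all observables are controlled by $\vartheta$:

$$M_p(t)\le C_p\Big(e^{-\kappa t}M_p(0)+N^{-1/2}+u_0+\int_0^te^{-\kappa(t-s)}\|\vartheta(X_s)\|_p\,ds\Big).\tag{21}$$

Taylor expansion in $\theta$ gives

$$L_{\theta+\vartheta}g=\mathcal Lg+\mathcal Qg+\mathcal Cg+\vartheta^3(D_3g)^\circ+O(\vartheta^4[g]_1),\tag{22}$$

where

$$\mathcal Qg=\vartheta(D_1g)^\circ+\vartheta^2\,\pi D_2g,\qquad \mathcal Cg=\vartheta^2(D_2g)^\circ+\vartheta^3\,\pi D_3g .$$

Repeat the derivation of (15) with $e^{t\mathcal L}$ in place of $P_t$, using (19) and (22). This yields

$$\|\Pi_0g(X_t)\|_p\le C_p[g]_2\Big(e^{-\kappa t/2}+N^{-1/2}+u_0+\int_0^te^{-\kappa(t-s)/2}M_{2p}(s)^2ds\Big).\tag{23}$$

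Below, $O_p(\cdot)$ denotes a bound on the $L^p$ norm of a function evaluated at $X_t$.

**Proposition 3.** *There are a function $\phi$ with $\sup|\phi|+[\phi]_1\le C$ and numbers $\beta_N\to\beta$, $\chi_N\to\chi$ such that*

$$L_{\theta+\vartheta}\phi=\Lambda_N\phi-\beta_N|\phi|^2\phi+O(1/N)+O_p(M_{4p}^4),\qquad S\phi=\chi_N+O_p(M_p),\tag{24}$$

$$\phi-\phi_1=O_p(M_{2p}^2),\qquad \Big(N\sum_j|\partial_j(\phi-\phi_1)|^2\Big)^{1/2}=O_p(M_p).\tag{25}$$

*Moreover, $q^N\to q$.*

*Proof. Construction.* Give $\mathcal B_l^{\otimes r}$ the projective norm, and evaluate $g_1\otimes\dots\otimes g_r$ as the product $g_1\cdots g_r$. A bounded tensor of order $r$ is then $O_p(M_{rp}^r)$. By Proposition 1, $\mathcal Q$ and $\mathcal C$ map $\mathcal B_{l+1}$ boundedly into $\mathcal B_l^{\otimes2}$ and $\mathcal B_l^{\otimes3}$. Extend $\mathcal L$ and $\mathcal Q$ to tensors by the Leibniz rule. By (9), the true generator obeys this rule on bounded tensors up to an error $O(1/N)$.

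Decompose each factor using $\Pi_+,\Pi_-,\Pi_0$. On a component with a factor $\Pi_0$, the operator $\Lambda_N-\mathcal L$ has the bounded inverse $\int_0^\infty e^{t(\mathcal L-\Lambda_N)}dt$, by (19). On a component with $j$ factors $\Pi_+$ and $r-j$ factors $\Pi_-$, it is multiplication by $\mathrm i\omega(1+r-2j)+o(1)$. For $r=2,3$, this is small only when $r=3$ and $j=2$. Such components evaluate to multiples of $|\phi_1|^2\phi_1$.

Since $\phi_1$ is bounded in $\mathcal B_4$, there are therefore bounded $\phi_2\in\mathcal B_3^{\otimes2}$, $\phi_3\in\mathcal B_2^{\otimes3}$ and $\beta_N$ with

$$(\Lambda_N-\mathcal L)\phi_2=\mathcal Q\phi_1,\qquad (\Lambda_N-\mathcal L)\phi_3=\mathcal C\phi_1+\mathcal Q\phi_2+\beta_N|\phi_1|^2\phi_1 .$$

Put $\phi=\phi_1+\phi_2+\phi_3$ and $\chi_N=\pi S\phi_1$. Apply (22) to each factor. Apart from the $O(1/N)$ error, every uncancelled remainder has at least four centered factors bounded in $\mathcal B_1$. This gives the first formula in (24). The product rule and (9) give the second formula and (25).

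*Identification of the coefficients.* Pass to a subsequence on which $(\beta_N,\chi_N,q^N)\to(\beta',\chi',q')$. Fix a small $\eta>0$. Start from independent states whose mean activity has normal coordinate $z=\eta$, and apply the stimulus $u=H\eta^3(1+\cos\omega t)$ with $H\in\{0,1\}$. The solution of (3) is $O(\eta)$ up to time $\eta^{-2}$.

Let $N\to\infty$ first. By Lemma 2(c), (21), (23) and (25), on $[\eta^{-1},\eta^{-2}]$ we have $M_p=O(\eta)$ and

$$\operatorname{Re}\phi=\operatorname{Re}z+O_p(\eta^2),\qquad \operatorname{Re}(q'\phi)=\operatorname{Re}(qz)+O_p(\eta^2).$$

The constants do not depend on $\eta$. Over a quarter period, both $\phi$ and $z$ are multiplied by $\mathrm i$, up to $O_p(\eta^3)$. Hence $\phi=z+O_p(\eta^2)$ and $q'=q+O(\eta)$.

Subtract (3) from Dynkin's formula for $\phi$, using (24). Multiply by $e^{-\mathrm i\omega t}$ and integrate from $\eta^{-1}$ to $s\eta^{-2}$, for a small fixed $s>0$. We obtain

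$$(\beta'-\beta)\int|z|^2ze^{-\mathrm i\omega t}dt-(\chi'-\chi)\int ue^{-\mathrm i\omega t}dt=O(\eta^2).$$

For $H=0$, the first integral has modulus at least $s\eta/2$. Letting $\eta\to0$ gives $\beta'=\beta$ and $q'=q$. For $H=1$, the second integral is asymptotic to $s\eta/2$, so $\chi'=\chi$. ∎

## Stochastic fluctuations at the critical point

### Intensity of the noise

Let $\sigma_N^2=N\pi\Gamma(\phi_1,\bar\phi_1)$. Truncating the integral (20) at time $T$ changes $N\Gamma(\phi_1,\bar\phi_1)$ by $O(e^{-\kappa T/2})$, uniformly in $x$. By Lemma 2(a), the truncated function has $[\cdot]_1\le C_T$. Therefore, whenever $M_1(t)\to0$,

$$N\Gamma(\phi_1,\bar\phi_1)(X_t)-\sigma_N^2\to0\quad\text{in }L^1.\tag{26}$$

Likewise, $N\Gamma(\phi_1,\phi_1)(X_t)$ is asymptotically equal to its bounded $\pi$-mean. The true flip rates differ from $r_k$ by $O(|\vartheta|+u)$, so both statements also hold for them when $u_0\to0$.

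**Lemma 4.** *We have $\sigma_N^2\to\sigma^2$ and $\sigma^2>0$.*

*Proof.* Take $u=0$. Put $z_1=q^\dagger\cdot\rho^\circ$ and $V_T(x)=N\operatorname{Var}(z_1(X_T)\mid X_0=x)$. We compute $\pi V_T$ in two ways.

*First computation.* Equation (15) for the stationary clamped network gives $M_p=O(N^{-1/2})$ under $\pi$. Start the true network from $\pi$. By (21) and Gronwall's lemma, this bound persists up to any fixed time $T$.

By (22), $z_1(X_T)-e^{T\mathcal L}z_1(X_0)$ is then a martingale increment plus an error $O(1/N)$ in $L^2$. The bracket density at time $T-t$ is $\Gamma(e^{t\mathcal L}z_1,\overline{e^{t\mathcal L}z_1})$, computed with the true rates. Since $q^\dagger\cdot q^N\to1$ and $q^\dagger\cdot\bar q^N\to0$, Eqs. (19) and (26) give

$$\limsup_N|\pi V_T-\sigma_N^2T|\le C,\tag{27}$$

with $C$ independent of $T$.

*Second computation.* Writing $V_T$ as an expected integrated bracket, Lemma 2(a) gives $[V_T]_1\le C_T$. Start the true network at time $-T'$ from independent Bernoulli($\varrho$) states. By (15) and Lemma 2(c),

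$$\pi V_T=\mathbb EV_T(X_0)+O(C_Te^{-\kappa T'})+o(1).\tag{28}$$

Expand $\mathbb EV_T(X_0)$ into covariances of pairs of neurons. At bounded degree and bounded time, these decay faster than exponentially in the graph distance. The sum therefore converges to its counterpart on the tree.

On the tree, a pair $k,k'$ contributes only if the path joining them consists of two directed paths leaving a common ancestor $o$. Condition on the tree, on $X_0$, and on the trajectory of $o$. The two branches are then independent. The conditional mean of $x_k(T)$ is affine in the trajectory of $o$, because conditional means solve linear equations along the path.

The coefficient of an edge $j\to j'$ in these equations is $\mu_{j'}$ times the discrete derivative of (1), evaluated at the conditional means of the other inputs of $j'$. These side inputs have disjoint ancestries and mean $\varrho$. Summed over the type-$a'$ targets of a type-$a$ neuron, the coefficient thus has expectation

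$$\frac{g_{a'}}{g_a}\,\mu_{a'}\,\partial_{\rho_a}\Psi=\frac{g_{a'}}{g_a}\,(A+\operatorname{diag}\mu)_{a'a}.$$

Give a descendant of type $a'$ the weight $q^\dagger_{a'}/g_{a'}$ and sum over paths. For $o$ of type $a$, the expected total response of its strict descendants to $x_o(s)$ is

$$g_a^{-1}\big(q^\dagger e^{(T-s)A}(A+\operatorname{diag}\mu)\big)_a=g_a^{-1}q_a^\dagger(\mu_a+\mathrm i\omega)e^{\mathrm i\omega(T-s)}.$$

The two paths must leave $o$ by distinct edges. This contributes the factor $\gamma=\mathbb Ed_{\rm out}(d_{\rm out}-1)/(\mathbb Ed_{\rm out})^2>0$. Hence

$$\lim_N\mathbb EV_T(X_0)=\gamma\sum_a\frac{|q_a^\dagger|^2(\mu_a^2+\omega^2)}{g_a}\int_0^T\!\!\int_0^Te^{\mathrm i\omega(t-s)}c_a(s,t)\,ds\,dt+E_T.\tag{29}$$

Here $c_a(s,t)=\mathbb E\operatorname{Cov}(x_o(s),x_o(t)\mid\text{tree},X_0)$. The term $E_T$ comes from pairs containing $o$ and is bounded by $C(1+\max_a\int_0^T|c_a(s,T)|ds)$.

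It remains to evaluate $c_a$. Write $c_a=Q^{(1)}_a-Q^{(2)}_a$, where $Q^{(1)}_a(s,t)=\mathbb Ex_o(s)x_o(t)$. The function $Q^{(2)}_a$ is the same moment for two copies that coincide until time $0$ and then evolve independently. The martingale part of $x_o$ is orthogonal to its inputs, so

$$\begin{aligned}c_a(s,t)={}&\mu_a^2\int_0^s\!\!\int_0^te^{-\mu_a(s-s'+t-t')}\big[\Psi_2(Q^{(1)})-\Psi_2(Q^{(2)})\big](s',t')\,dt'ds'\\&+\int_0^{s\wedge t}e^{-\mu_a(s+t-2t')}\,\mathbb Er_o(t')\,dt' .\end{aligned}\tag{30}$$

Since $\Psi_2$ is $O(1/c)$-Lipschitz, (30) gives $|c_a(s,t)|\le Ce^{-\kappa|t-s|}$. In particular, $E_T=O(1)$.

Conditioning on the last updates of $o$ shows that $Q^{(1)}(s,s+\tau)$ satisfies the two-time form of (4), with error $O(e^{-\kappa s})$. In the same way, $Q_a^{(2)}$ equals the double integral in (30) applied to $\Psi_2(Q^{(2)})$, with error $O(e^{-\kappa(s\wedge t)})$. Both equations are contractions in the supremum norm. Thus $c_a(s,s+\tau)\to Q_a(\tau)-Q_\infty$ as $s\to\infty$, uniformly in $T'$.

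The right side of (29) is therefore $\sigma^2T+o(T)$. Combine this with (27) and (28), letting $N$, then $T'$, then $T$ tend to infinity. This gives $\sigma_N^2\to\sigma^2$.

Finally, the first term of (30) is a positive semidefinite kernel. The second contributes at least a positive multiple of $T$ to the double integral in (29), since flip rates are bounded below. Hence $\sigma^2>0$. ∎

### Size of the stationary fluctuations

From now on $(X,\Theta)$ is the stationary process of the Theorem.

**Lemma 5.** *For every $p<\infty$, $M_p=O(N^{-1/4})$.*

*Proof.* We first show that, for all $\eta,r>0$,

$$\mathbb P(|\vartheta|>\eta)=O(N^{-r}).\tag{31}$$

Fix any initial state and phase, and put $\theta(t)=n+\mathbb Ey(X_t)$. These paths have a common Lipschitz constant. Let $\tilde\rho$ solve (16) with this input and $\tilde\rho(0)=0$. By (15), Proposition 1 and Lemma 2(b),(d), on bounded intervals

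$$\mathbb E\rho(X_t)=\tilde\rho(t)+O(e^{-\kappa t})+o(1).$$

Thus $\tilde\rho$ solves the unstimulated equation (2) with noise level $n_c+O(e^{-\kappa t})+o(1)$. By (H), $\rho^*$ is stable and attracts the compact square uniformly. So $\mathbb E\rho(X_T)$ is as close to $\rho^*$ as we wish for a suitable fixed $T$ and all large $N$, uniformly in the initial state and phase. Lemma 2(b), Markov's inequality and stationarity give (31).

In stationarity, (21) shows that $M_p$ is comparable to $\|\vartheta\|_p+N^{-1/2}$. Splitting according to whether $|\vartheta|\le\eta$, we obtain from (31)

$$M_{p'}^{p'}=o(M_p^p)\qquad(p'>p).\tag{32}$$

In particular, $M_{2p}^2=o(M_p)$. Equations (23) and (25) give $\vartheta=2\operatorname{Re}\phi+O_p(M_{2p}^2+N^{-1/2})$. Hence

$$M_p\le C_p\big(\|\phi\|_p+N^{-1/2}\big).\tag{33}$$

For an integer $j\ge1$, Taylor's formula and (9) give

$$L|\phi|^{2j}\le2j|\phi|^{2j-2}\operatorname{Re}(\bar\phi L\phi)+\frac CN\big(|\phi|^{2j-2}+N^{1-j}\big).$$

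The left side has mean zero. Put $\epsilon=N^{-1/4}$ and $m=\|\phi\|_{2j+2}$. Using (18), (24), $|uS\phi|\le C\epsilon^3$ and Hölder's inequality, we find

$$(\operatorname{Re}\beta_N)\,m^{2j+2}\le C\big(\epsilon^2m^{2j}+\epsilon^3m^{2j-1}+\epsilon^4m^{2j-2}+\epsilon^{2j+2}+M_{2j+3}^{2j+3}\big).$$

By (32) and (33), the last term is $o(m^{2j+2}+\epsilon^{2j+2})$. Since $\operatorname{Re}\beta_N\to\operatorname{Re}\beta>0$, it follows that $m=O(\epsilon)$. Equation (33) finishes the proof. ∎

### Proof of the Theorem

Define

$$Z_N(s)=N^{1/4}e^{-\mathrm i\Theta(t)}\phi(X_t),\qquad t=s\sqrt N .$$

By Lemma 5, $Z_N$ is bounded in every $L^p$. Equations (23) and (25) give $\rho_a^\circ=2\operatorname{Re}(q_a^N\phi)+O_p(N^{-1/2})$. Also $\mathbb EL\phi=0$ and (24) give $\mathbb E\phi=O(N^{-3/4})$. Since $q^N\to q$, this proves (6).

By (18), (24) and Lemma 5, the drift of $Z_N$ is

$$(\lambda\Lambda'-\mathrm i\delta)Z_N-\beta|Z_N|^2Z_N+h\chi e^{-\mathrm i\Theta}(1+\cos\Theta)+o(1)$$

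in $L^2$. In the time $s$, the phase rotates at a speed of order $\sqrt N$. The forcing term therefore averages to $h\chi/2$.

The martingale part $\mathcal M_N$ has jumps $O(N^{-1/4})$ and bounded bracket densities. By (25), (26) and Lemma 4, $\langle\mathcal M_N,\bar{\mathcal M}_N\rangle_s\to\sigma^2s$. The density of $\langle\mathcal M_N,\mathcal M_N\rangle$ is $e^{-2\mathrm i\Theta}$ times a bounded constant, up to $o(1)$ in $L^1$. This bracket thus tends to zero.

The martingale central limit theorem [18, Ch. 7] gives $\mathcal M_N\Rightarrow\sigma W$. The moment bounds give tightness of $Z_N$ and allow passage to the limit in the martingale problem. Every limit point is a stationary solution of (7). That solution is unique in law, because the noise is nondegenerate and the drift is confining. ∎

### Correlation function and resonance

Shifting time by a quarter period reverses the sign of $e^{2\mathrm i\Theta}$ and changes $Z_N$ by $o(1)$ in $L^2$. By stationarity, terms containing $e^{\pm2\mathrm i\Theta}$ therefore drop out of the averages below.

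For $h=\delta=0$, the correlation function $C_{ab}(t)=\operatorname{Cov}(\rho_a(X_0),\rho_b(X_t))$ is

$$C_{ab}(t)=\frac2{\sqrt N}\operatorname{Re}\Big[\bar q_aq_b\,e^{\mathrm i\omega_Nt}\;\mathbb E\,\bar Z(0)Z(t/\sqrt N)\Big]+o(N^{-1/2}),\tag{34}$$

uniformly for bounded $t/\sqrt N\ge0$. In this case the stationary density of $Z$ is proportional to

$$\exp\Big(\frac{2\lambda\operatorname{Re}\Lambda'\,|Z|^2-\operatorname{Re}\beta\,|Z|^4}{\sigma^2}\Big).$$

At $n=n_N$ it gives

$$\operatorname{Var}\rho_a\sim\frac{2|q_a|^2\sigma}{\sqrt{\pi N\operatorname{Re}\beta}} .$$

With a stimulus, the response at the stimulation frequency is

$$\mathbb E\big[\rho_ae^{-\mathrm i\Theta}\big]=N^{-1/4}\big(q_a\,\mathbb EZ+o(1)\big).\tag{35}$$

The dependence of $\mathbb EZ$ on $\delta$ and $h$ is the nonlinear resonance curve of the critical network.

## Conclusion

For weakly coupled networks satisfying (G1)–(G3) and (H), with large fixed connectivity, we have derived the critical behavior from the microscopic dynamics on a single frozen graph. The divergences of the linear theory are cut off at an amplitude $N^{-1/4}$ and a correlation time $N^{1/2}$. Equation (34) gives the correlation function in the regime left open in [2], and Eq. (35) replaces the linear band-pass response. The noise intensity (5) includes the fluctuations of each neuron's recurrent input. As $c\to\infty$, it reduces to the mean-field expression $\sum_a2\mu_a\varrho(1-\varrho)|q_a^\dagger|^2/g_a$.

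The proof does not cover unbounded degrees, small connectivity, or the numerical parameters of [2], where one synapse is comparable to the noise. It also leaves open the size of the sample-dependent shifts $n_N-n_c$ and $\omega_N-\omega$, which we have only shown to vanish as $N\to\infty$.
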